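\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf Hidden Instability in Total-degree Polynomial Chaos Models\\ and a Stability Certificate for Stochastic Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that stability of the total-degree polynomial chaos Galerkin models of a discrete-time linear plant, at every order, does not imply stability of the plant. Let two or more parameters be independent and uniform, or independent with a common symmetric beta distribution. For every $\varepsilon>0$, there is a polynomially parametrized plant whose Galerkin models all have spectral radius at most $\varepsilon$, while its own spectral radius is at least $1/\varepsilon$ with probability at least $1-\varepsilon$. Affine plants can also be unstable with probability at least $1-\varepsilon$ while all their Galerkin models are stable. A valid test is then obtained by tapering the model and bounding its Lyapunov matrix. The test can be met if and only if the given gain stabilizes every realization of the plant. When it is met, stochastic model predictive control (SMPC) with softened chance constraints, re-solved after a prescribed number of steps, is mean-square stable for every parameter value.
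\end{abstract}

\section{Introduction}

Generalized polynomial chaos (gPC) is widely used for the control of systems with constant but random parameters \cite{xiu,fb08,fb09}. Galerkin projection onto polynomials of bounded total degree turns the random plant into a single deterministic model, to which Lyapunov and Riccati methods apply. Paulson, Streif, and Mesbah \cite{psm} built a receding-horizon SMPC approach on this model. Their terminal cost solves a Lyapunov equation for the Galerkin model, and stability is transferred to the plant by an assumed inequality between the costs of the true and predicted successor states.

This paper examines what stability of the Galerkin model says about the plant. The model converges on every finite time interval, so it is natural to expect that an instability missed at a low order will appear at a higher one.

Earlier work follows two directions. The first uses the Galerkin model for stability analysis and design \cite{fb08,fb09,lucia}. Recently, convergence rates for the closed-loop cost were obtained for one uniform parameter \cite{cui}. The second direction locates the Galerkin eigenvalues. They lie in the convex hull of the numerical ranges of the random matrix \cite{sonday}. A stable non-normal plant can have unstable Galerkin models, which can be prevented by a parameter-dependent change of coordinates \cite{pulch}. These results concern false instability. They do not settle whether a true instability is eventually detected, which is the implication that a stability guarantee needs.

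Here, that implication is shown to be false for two or more uniform or symmetric beta parameters (Section~\ref{sec:hidden}). All Galerkin models can be arbitrarily stable while a polynomially parametrized plant is arbitrarily unstable with probability close to one. Instability can also be hidden in affine plants, and it is hidden on an open set of plants with two states and two parameters. A finite-order test that is valid for the plant is then presented, together with a multistep SMPC approach whose stability needs no assumed cost inequality (Section~\ref{sec:smpc}). Explicit examples are given in Section~\ref{sec:case}.

The closest phenomenon appears to be the geometry-dependent skin effect in physics, where the eigenvectors and spectra of translation-invariant non-Hermitian lattices depend on the shape of the sample \cite{zhang,xiong}. The proof below uses analytic deformation by an escape function, a method from semiclassical analysis \cite{hs,dsz}. The new step is a deformation that commutes exactly with the total-degree truncation. Section~\ref{sec:smpc} combines filtering of the chaos coefficients \cite{kusch} and the decay argument of multistep MPC \cite{grune} with the Christoffel function of the basis.

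\subsection*{Notation}
The spectral radius is $\rho(\cdot)$; $\ii$ is the imaginary unit; $[X,Y]=XY-YX$; $|k|$ is the sum of the entries of a multi-index; $e_j$ is a unit multi-index; and $\|x\|_Q^2=x^\top Qx$. Functions of the parameter carry the inner product $\langle f,g\rangle=\E[\bar fg]$, and a polynomial is identified with multiplication by it. The letters $C,c$ denote positive constants that may change from line to line and never depend on the order $m$.

\section{Problem Statement}

Consider the system
\begin{equation}\label{plant}
x^+=A(\theta)x+B(\theta)u+w,
\end{equation}
where $x\in\mathbb R^{n_x}$ is measured, $w\sim\mathcal N(0,\Sigma)$ is i.i.d., and $A,B$ are real matrix polynomials. The parameter $\theta\in\Theta:=[-1,1]^{n_\theta}$ is constant and independent of the noise. Throughout, its density is proportional to $\prod_j(1-\theta_j^2)^\omega$ for a fixed $\omega>-1$. The uniform distribution is the case $\omega=0$.

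Let $\varphi_k$, $k\in\mathbb N_0^{n_\theta}$, be the orthonormal product polynomials. They satisfy \cite{szego}
\begin{equation}\label{rec}
\theta_j\varphi_k=a_{k_j+1}\varphi_{k+e_j}+a_{k_j}\varphi_{k-e_j},\qquad a_0=0,\quad \underline a:=\inf_{n\ge1}a_n>0 .
\end{equation}
For $\omega=0$, $a_n=n/\sqrt{4n^2-1}>1/2$ when $n\ge1$. Let $\PP_m$ be the space of complex polynomials of total degree at most $m$, and let $\Pi_m$ be the orthogonal projection onto it. The Galerkin model of a matrix polynomial $M$ is
\[
G_m(M):=\Pi_mM\Pi_m\quad\text{on }\PP_m^{n_x}.
\]
For a gain $K$, set $M=A+BK$. With positive definite weights, the Lyapunov equation that defines the terminal cost in \cite{psm} has a positive definite solution exactly when $\rho(G_m(M))<1$.

\medskip
\textbf{Problem 1 (Validity of the Galerkin stability test):} Suppose that $\sup_{m\ge0}\rho(G_m(M))<1$. Determine whether $\rho(M(\theta))<1$ must hold for every $\theta\in\Theta$, or at least with a guaranteed probability.
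\medskip

Every real matrix polynomial $M$ arises in this way from a family of controllable pairs, by taking $A=M$, $B=I$, and $K=0$.

One case is classical. If $n_\theta=1$ and $M$ is affine, diagonalizing $G_m(\theta)$ reduces $G_m(M)$ to the values of $M$ at the Gauss nodes. These nodes become dense, so $\rho(G_m(M))\to\max_\Theta\rho(M(\theta))$, and the answer is positive.

\section{Stability Analysis for Galerkin Models}\label{sec:hidden}

\subsection{Preliminaries}

For a complex polynomial $f(\theta_1,\theta_2)$, define the two-state plant
\[
M_f=\begin{pmatrix}\re f&-\im f\\ \im f&\re f\end{pmatrix}.
\]
This matrix is normal, and its spectral radius is $|f|$.

\medskip
\textbf{Definition 1 (Generic peak):} The polynomial $f$ has a generic peak at $\xi\in(-1,1)^2$ if $|f(\xi)|=1$, $|f|<1$ elsewhere on $[-1,1]^2$, and
\begin{equation}\label{generic}
\xi_1\xi_2(\xi_1^2-\xi_2^2)\ne0,\qquad v_1v_2(v_1^2-v_2^2)(\alpha_1v_1+\alpha_2v_2)\ne0,
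\end{equation}
where
\[
s_j=\sqrt{1-\xi_j^2},\quad b_j=\im\frac{\partial_jf(\xi)}{f(\xi)},\quad v_j=s_jb_j,\quad \alpha_1=s_1\xi_2,\quad\alpha_2=\xi_1s_2 .
\]

Since $|f|$ is stationary at $\xi$, it holds that $\overline{f(\xi)}\,\partial_jf(\xi)=\ii b_j$. Thus $b$ is the gradient of the oscillation frequency at the worst parameter value.

Generic peaks can be placed almost anywhere. Define
\begin{equation}\label{fxi}
f_\xi(\theta)=\eta(\theta_1-\xi_1)\,\eta(\theta_2-\xi_2),\qquad \eta(y)=1+\frac{\ii y}{2}-\frac{y^2}{4}.
\end{equation}
Then $|\eta(y)|^2=1-y^2(4-y^2)/16<1$ for $0<|y|<2$. Moreover, $b_1=b_2=1/2$ and $\alpha_1v_1+\alpha_2v_2=(\xi_1+\xi_2)(1-\xi_1\xi_2)/2$. Hence $f_\xi$ has a generic peak at every $\xi\in(-1,1)^2$ that satisfies the first condition in \eqref{generic}.

\subsection{Instability that is hidden at every order}

The following picture explains the results but is not used in the proofs. A state concentrated near $\theta=\xi$ is a wave in the lattice of degrees $(k_1,k_2)$, with velocity $(\pm v_1,\pm v_2)$. With one parameter, such a wave returns from the truncation boundary with the same value of $\theta$. At the slanted boundary $k_1+k_2=m$, it returns with another value of $\theta$, at which the plant is damped.

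Two propositions turn this picture into a similarity transformation of the Galerkin model.

\medskip
\textbf{Proposition 1 (Deformation compatible with truncation):} Let $n_\theta=2$, let $\xi\in(-1,1)^2$ and $b\in\mathbb R^2$ satisfy \eqref{generic}, and let $\Gamma\in\mathbb N$. There exist $p\in\mathbb N$ and operators $W=W_m$, $m\ge1$, on the polynomials such that the following hold with $\delta(X):=[W,X]$.
\begin{enumerate}
\item[(a)] $W$ commutes with $\Pi_m$, and $\|W\Pi_m\|\le Cm$.
\item[(b)] For each polynomial $f$ of degree $q$, the operator $\delta^j(f)$ raises the degree by at most $q+pj$, and $\|\delta^j(f)\Pi_{\Gamma m}\|\le C_f^{j+1}j!$ for $0\le j\le m$.
\item[(c)] If, along a sequence $m\to\infty$, unit vectors $\phi_m\in\PP_{\Gamma m}$ satisfy $\|(\theta_j-\xi_j)\phi_m\|\to0$ for $j=1,2$, then
\[
\limsup\ \re\sum_{j=1}^2\ii b_j\langle\phi_m,\delta(\theta_j)\phi_m\rangle<0 .
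\]
\end{enumerate}
\noindent Proof: See Appendix A. \done

\medskip
\textbf{Proposition 2 (First-order contraction):} Let $X_m,Y_m$ be uniformly bounded operators between Hilbert spaces, with $\|X_m\|\le1$. Suppose that $\limsup\re\langle X_m\phi_m,Y_m\phi_m\rangle<0$ along every sequence $m\to\infty$ of unit vectors with $\|X_m\phi_m\|\to1$. Then there are $c,\tau_1,m_0>0$ such that $\|X_m+\tau Y_m\|\le1-c\tau$ for $m\ge m_0$ and $0\le\tau\le\tau_1$.

\noindent Proof: See Appendix B. \done

\medskip
\textbf{Theorem 1 (Generic peaks are missed):} Let $n_\theta\ge2$, and let $f(\theta_1,\theta_2)$ have a generic peak at $\xi$, so that $\max_\Theta\rho(M_f)=1$.
\begin{enumerate}
\item[(i)] $\sup_{m\ge0}\rho(G_m(M_f))<1$.
\item[(ii)] There are $C$ and $\lambda\in(0,1)$ such that $\rho(G_m(M_{f^n}))\le C\lambda^n$ for all $m\ge0$ and $n\ge1$.
\item[(iii)] Let $f(\xi)\notin\mathbb R$ and $q\ge\deg f$. There is $r<1$ such that $\sup_m\rho(G_m(M))\le r$ for every real $2\times2$ matrix polynomial $M(\theta_1,\theta_2)$ of degree at most $q$ whose coefficients are close enough to those of $M_f$.
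\end{enumerate}
\noindent Proof: See Appendix C. \done
\medskip

The neighborhood in (iii) contains $(1+\epsilon)M_f$ for small $\epsilon>0$. It therefore contains an open set of plants that are unstable with positive probability. The main result answers Problem 1.

\medskip
\textbf{Theorem 2 (Hidden instability):} Let $n_\theta\ge2$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] There is a real matrix polynomial $M$, normal at every $\theta\in\Theta$, such that
\[
\sup_{m\ge0}\rho(G_m(M))\le\varepsilon,\qquad \mathbf{Pr}\big[\rho(M(\theta))\ge1/\varepsilon\big]\ge1-\varepsilon .
\]
\item[(ii)] There is a real affine $M=M_0+\theta_1M_1+\theta_2M_2$ such that
\[
\sup_{m\ge0}\rho(G_m(M))<1,\qquad \mathbf{Pr}\big[\rho(M(\theta))>1\big]\ge1-\varepsilon .
\]
\end{enumerate}
The state dimension, and in (i) the degree, depend on $\varepsilon$. In (ii), eight states suffice for instability with positive probability.

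\noindent Proof: See Appendix D. \done
\medskip

Consequently, the test in Problem 1 is valid for all affine plants if and only if $n_\theta=1$.

\medskip
\textbf{Remark 1:} Both oscillation and the shape of the truncation matter. If $f$ is real, then $G_m(f)$ is symmetric and its spectral radius tends to $\max|f|$. If each degree $k_j$ is bounded separately, an affine model reduces to the values of $M$ on a Gauss grid, as in the one-parameter case.

\section{Certified Stochastic Predictive Control}\label{sec:smpc}

If $M$ has degree $q$, then $G_m(M)^ix=M(\theta)^ix$ for constant $x$ and $qi\le m$. The Lyapunov matrices of the models in Theorem 2 therefore grow exponentially with $m$. This suggests testing the size of the Lyapunov matrix as well as its existence.

\subsection{Tapered model and stability test}

Let $A$ and $B$ have degree at most $q$, where $q\ge1$, and let the weights satisfy $Q\succeq I$ and $R\succeq0$. Define the taper $D_m$ by
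\[
D_m\varphi_k=\min\Big\{1,\ 2-\frac{2|k|}{m+1}\Big\}\varphi_k\quad(|k|\le m),\qquad D_m\varphi_k=0\quad(|k|>m).
\]
For a gain $K$, let $\mathbf M=D_mG_m(A+BK)$ and consider
\begin{equation}\label{lyap}
\mathbf M^\top P\,\mathbf M-P=-(Q+K^\top RK)\otimes I .
\end{equation}
Let $\chi_\ell:=\max_{\theta\in\Theta}\sum_{|k|\le\ell}\varphi_k(\theta)^2$, the maximum of the reciprocal Christoffel function. It grows polynomially in $\ell$ \cite[Sec.~7.32]{szego}, and $\chi_\ell\le(\ell+1)^{2n_\theta}$ in the uniform case. The Cauchy--Schwarz inequality gives
\begin{equation}\label{chris}
|\phi(\theta)|^2\le\chi_\ell\|\phi\|^2,\qquad\phi\in\PP_\ell,\ \theta\in\Theta .
\end{equation}
For $N_c\in\mathbb N$, the triple $(K,m,N_c)$ is called \emph{certified} if \eqref{lyap} has a solution $P\succ0$ and
\begin{equation}\label{cert}
2qN_c\le m+1,\qquad \chi_{qN_c}\,\gamma\,(1-1/\gamma)^{N_c}<1,\qquad\text{where }\gamma:=\|P\|.
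\end{equation}

\subsection{SMPC formulation and closed-loop stability}

Under the affine policy $u_i=g_i+L_ix_i$, the predictions $\Phi_i\in\PP_m^{n_x}$ are
\begin{equation}\label{pred}
\Phi_{i+1}=D_m\big(A\Phi_i+B(g_i+L_i\Phi_i)\big)+w_i,\qquad\Phi_0=x .
\end{equation}
Finitely many chance constraints $\mathbf{Pr}[c_l^\top x_i\le d_l]\ge\beta_l$, with $\beta_l\in(0,1)$, are put in the mean--variance form used in \cite{psm}. They are then softened with a weight $\varrho\ge0$:
\[
\mathrm{pen}_i=\varrho\sum_l\max\Big\{0,\ \E[c_l^\top\Phi_i]+\sqrt{\tfrac{\beta_l}{1-\beta_l}\mathbf{Var}[c_l^\top\Phi_i]}-d_l\Big\}.
\]
The moments are taken over $\theta$ and the noise.

\medskip
\textbf{Problem 2 (Tapered SMPC with softened chance constraints):} Given $x$ and $N\ge N_c$, minimize $V_0$ over $(g_i,L_i)_{i=0}^{N-1}$ subject to \eqref{pred}, where
\[
V_i=\sum_{j=i}^{N-1}\Big(\E\big[\|\Phi_j\|_Q^2+\|g_j+L_j\Phi_j\|_R^2\big]+\mathrm{pen}_j\Big)+\E\|\Phi_N\|_P^2 .
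\]

The matrix $P$ acts on the coefficient vector of $\Phi_N$. As in \cite{psm}, the cost depends only on the means and covariances of the coefficients. The controller applies the first $N_c$ feedback laws to the plant and then solves Problem 2 again from the measured state. Any plan that depends measurably on $x$ and costs at most $1$ more than the infimum may be used.

\medskip
\textbf{Theorem 3 (Exact test and stability of every plant):} Let $n_\theta\ge1$.
\begin{enumerate}
\item[(i)] A gain $K$ satisfies $\rho(A(\theta)+B(\theta)K)<1$ for all $\theta\in\Theta$ if and only if $(K,m,N_c)$ is certified for some $m$ and $N_c$. In that case, one $N_c$ serves for all large $m$.
\item[(ii)] Let $(K,m,N_c)$ be certified, $N\ge N_c$, and $\varrho\ge0$. There are $\bar C<\infty$ and $\lambda\in(0,1)$ such that the closed loop of \eqref{plant} with this controller satisfies
\[
\E\big[\,|x_t|^2\,\big|\,\theta,x_0\big]\le\bar C\big(\lambda^t|x_0|^2+1\big)\qquad\text{for all }\theta\in\Theta,\ x_0\in\mathbb R^{n_x},\ t\ge0 .
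\]
\end{enumerate}
\noindent Proof: See Appendix E. \done

\section{Case Studies}\label{sec:case}

Three examples with uniform parameters show the roles of the bound \eqref{cert}, the taper, and the multistep implementation.

\emph{False stability.} Take $\xi=(3/5,4/5)$ in \eqref{fxi}, and let $A=(1+\epsilon)M_{f_\xi}$, $B=I$, and $K=0$. For small $\epsilon>0$, Theorem 1 shows that the untapered Lyapunov equation has a positive definite solution at every order. The plant is nevertheless unstable for all $\theta$ near $\xi$.

\emph{False instability.} The affine matrix
\[
M(\theta)=3\begin{pmatrix}0&\theta_1&\theta_2\\ \theta_2&0&0\\ -\theta_1&0&0\end{pmatrix}
\]
satisfies $M(\theta)^3=0$. With $J_j:=G_m(\theta_j)$, the matrix $G_m(M)^2$ is block diagonal, and its first block is the skew-symmetric matrix $9[J_1,J_2]$. By \eqref{rec}, $[J_1,J_2]\varphi_{(m,0)}=-a_1a_m\varphi_{(m-1,1)}$. Hence $\rho(G_m(M))>3/2$ for every $m\ge1$. The tapered model is certified at all large orders by Theorem 3.

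\emph{Re-solving at every step.} Let $x^+=ax+u+w$, with $a$ uniform on $[-1/2,1-\epsilon]$, $Q=R=1$, and $K=0$. Take $N=N_c=1$ and $\varrho=0$, disregarding \eqref{cert}. With or without the taper, the model has norm at most $1-\epsilon$ for small $\epsilon$, and it is exact over a time interval that grows with $m$. As $m\to\infty$, the control law therefore tends to $u=-kx$, where
\[
k=\frac{\E[a/(1-a^2)]}{1+\E[1/(1-a^2)]}\longrightarrow1\quad\text{as }\epsilon\to0 .
\]
Plants near $a=-1/2$ then have a closed-loop pole near $-3/2$, although every plant is open-loop stable.

\section{Conclusions}

With two or more uniform or symmetric beta parameters, stability of all total-degree Galerkin models gives no positive lower bound on the probability that the plant is stable. A bound on the Lyapunov matrix of a tapered model gives an exact test, and it guarantees mean-square stability of multistep SMPC for every parameter value. The size of the spectral gap in Theorem 1 is not estimated, and asymmetric beta distributions are not covered. Theorem 3 does not assert closed-loop satisfaction of the chance constraints.

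\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition 1}

\emph{Step 1: An algebra of operators.} The Jacobi operator $\mathcal L_j=-(1-\theta_j^2)\partial_j^2+2(\omega+1)\theta_j\partial_j$ satisfies $\mathcal L_j\varphi_k=k_j(k_j+2\omega+1)\varphi_k$ \cite{szego}. Set $h=(m+\frac32+2\omega)^{-1}$ and
\begin{gather*}
\Lambda_j=h^2\mathcal L_j,\qquad Z_j=\ii h\big((1-\theta_j^2)\partial_j-(\omega+1)\theta_j\big),\\
Y_j=\tfrac12(\Lambda_j\theta_j+\theta_j\Lambda_j)+\omega(\omega+1)h^2\theta_j,\qquad S\varphi_k=(-1)^{m+|k|}\varphi_k .
\end{gather*}
Operators with different indices $j$ commute. The operator $S$ commutes with $\Lambda_j$ and anticommutes with $\theta_j$ and $Z_j$. Furthermore,
\begin{gather}
[\Lambda_j,\theta_j]=2\ii hZ_j,\qquad[Z_j,\theta_j]=\ii h(1-\theta_j^2),\qquad[\Lambda_j,Z_j]=-2\ii hY_j,\label{comm}\\
Z_j^2=(1-\theta_j^2)\Lambda_j-2\ii h\theta_jZ_j+h^2(\omega+1)(1-\omega\theta_j^2).\label{casimir}
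\end{gather}
These are the relations of the Jacobi algebra \cite{glz}, and they can be checked by differentiation. The first shows that $Z_j$ is symmetric and changes $k_j$ by $\pm1$, with
\begin{equation}\label{Zentry}
\langle\varphi_{k+e_j},Z_j\varphi_k\rangle=-\ii h(k_j+1+\omega)a_{k_j+1}.
\end{equation}

An \emph{expression} is a finite linear combination, with coefficients independent of $m$, of words in the letters $\theta_j,Z_j,\Lambda_j,S,h$. Each letter raises the degree by at most one and has norm at most $C(1+h\ell)^2$ on $\PP_\ell$. The \emph{symbol} of an expression is the polynomial in $\kappa=(\kappa_1,\kappa_2)$ obtained by the substitution
\[
\theta_j\to\xi_j,\qquad Z_j\to s_j\kappa_j,\qquad\Lambda_j\to\kappa_j^2,\qquad S,h\to0 .
\]

\emph{Step 2: Expressions that commute with $\Pi_m$.} Write $\nabla_jX=[\Lambda_j,X]/(2h)$ and $\mu=1+hS/2$. By \eqref{comm}, $\nabla_j\theta_j=\ii Z_j$ and $\nabla_jZ_j=-\ii Y_j$. Define the expressions
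\begin{align*}
O_0&=\mu^2\theta_1\theta_2-(\nabla_1+\nabla_2)^2(\theta_1\theta_2)=\mu^2\theta_1\theta_2-Y_1\theta_2-\theta_1Y_2+2Z_1Z_2,\\
O_j&=-\ii\nabla_jO_0,\qquad j=1,2 .
\end{align*}
The only entries of $O_0$ that change the total degree connect $k-e_1-e_2$ with $k$, in either direction. Such an entry is the corresponding entry of $\theta_1\theta_2$ multiplied by $\mu^2-h^2(|k|+2\omega)^2$. It crosses the truncation boundary only if $|k|=m+1$ or $|k|=m+2$. In these two cases,
\[
\mu=1-h/2=h(m+1+2\omega)\quad\text{and}\quad\mu=1+h/2=h(m+2+2\omega),
\]
respectively, so the entry vanishes. Hence $O_0$ commutes with $\Pi_m$. It also commutes with $S$. Both properties then hold for $\Lambda_1,\Lambda_2,O_1,O_2$ as well.

With $y=1-\kappa_1^2-\kappa_2^2$, the symbols of $O_0,O_1,O_2$ are
\[
o_0=\xi_1\xi_2y+2s_1s_2\kappa_1\kappa_2,\quad o_1=\kappa_1(\alpha_1y-2\alpha_2\kappa_1\kappa_2),\quad o_2=\kappa_2(\alpha_2y-2\alpha_1\kappa_1\kappa_2).
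\]
Let $\mathcal A$ be the real algebra generated by $1,\kappa_1^2,\kappa_2^2,o_0,o_1,o_2$. It contains $\kappa_1\kappa_2$, and hence every real polynomial that is even under $\kappa\mapsto-\kappa$. Since $o_1,o_2$ are odd, $\mathcal A$ contains the odd part of every element of the ideal $\mathcal I=(o_1,o_2)\subset\mathbb R[\kappa]$.

\emph{Step 3: An escape function.} Write $\partial_v=v_1\partial_{\kappa_1}+v_2\partial_{\kappa_2}$. It is claimed that
\begin{equation}\label{escape}
\partial_v\psi>0\quad\text{on }[-\Gamma,\Gamma]^2\quad\text{for some }\psi\in\mathcal A .
\end{equation}
Taking the odd part preserves this inequality, so it suffices to find $\psi\in\mathcal I$.

By \eqref{generic}, $\alpha_1\alpha_2\ne0$ and $\alpha_1^2-\alpha_2^2=\xi_2^2-\xi_1^2\neq0$. The common real zeros of $o_1,o_2$ are therefore the five points $(0,0)$, $(\pm1,0)$, $(0,\pm1)$. At the origin, $\partial_vo_1=\alpha_1v_1\neq0$. Both $\partial_vo_1$ at $(\pm1,0)$ and $\partial_vo_2$ at $(0,\pm1)$ equal $-2(\alpha_1v_1+\alpha_2v_2)\ne0$. Thus
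\[
\psi_0=o_1\partial_vo_1+o_2\partial_vo_2\in\mathcal I
\]
satisfies $\partial_v\psi_0=(\partial_vo_1)^2+(\partial_vo_2)^2>0$ at all five points.

Choose linear coordinates $(z,t)$ with $\partial_t=\partial_v$. Since $v$ is parallel to no axis or diagonal, the five points have distinct coordinates $z$. They therefore lie on the graph of a polynomial $t_0(z)$. Choose a smooth function $\zeta>0$ on $\mathbb R^2$ that equals $\partial_v\psi_0$ near the five points, and set
\[
\psi_1(z,t)=\psi_0(z,t_0(z))+\int_{t_0(z)}^t\zeta(z,t')\,dt' .
\]
Then $\partial_v\psi_1>0$ everywhere, and $\psi_1=\psi_0$ near the five points. Hence $(\psi_1-\psi_0)/(o_1^2+o_2^2)$ extends smoothly to $\mathbb R^2$. If a polynomial $\psi_2$ approximates it closely enough in $C^1([-\Gamma,\Gamma]^2)$, then $\psi_0+(o_1^2+o_2^2)\psi_2\in\mathcal I$ has a positive derivative along $v$ on that square. This proves \eqref{escape}.

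\emph{Step 4: Proof of (a) and (b).} Let $T$ be a polynomial in $\Lambda_1,\Lambda_2,O_0,O_1,O_2$ with symbol $\psi$, and set $W=T/h$. Step 2 and the bounds on the letters give (a).

In $T$, the letters $h$ and $S$ occur only as $hS$ or $h^2$. Thus $T=T_0+hT_1$, where $T_0$ contains neither letter, and each word of $T_1$ contains $h$ or exactly one $S$. By \eqref{comm},
\[
\delta(X)=h^{-1}[T_0,X]+[T_1,X]
\]
is an expression for $X\in\{\theta_j,Z_j,\Lambda_j\}$. Also $\delta(S)=\delta(h)=0$. Choose $p$ so that each of these expressions has words of length at most $p+1$ and absolute coefficient sum at most $p$.

Let $X$ be a word of length at most $q$. By the Leibniz rule, $\delta^j(X)$ has words of length at most $q+pj$ and absolute coefficient sum at most
\[
\prod_{i=0}^{j-1}p(q+pi)\le\big(p(q+p)\big)^jj! .
\]
Suppose that $j\le m$. When one of these words acts on $\PP_{\Gamma m}$, all intermediate degrees are at most $(\Gamma+p)m+q$. On that space, each letter has norm bounded independently of $m$. This proves (b).

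\emph{Step 5: Proof of (c).} Every subsequence has a further subsequence on which $\ell(X):=\lim\langle\phi_m,X\phi_m\rangle$ exists for all words $X$. Words containing $h$ have limit zero. If $X$ contains exactly one $S$, then $\theta_1X+X\theta_1=O(h)$ on $\PP_{\Gamma m}$. This gives $2\xi_1\ell(X)=0$, so $\ell(X)=0$. In particular, $\ell([T_1,\theta_j])=0$.

On words in $\theta_j,Z_j,\Lambda_j$, the value of $\ell$ is unchanged by reordering, by \eqref{comm}. It is also unchanged by replacing $\theta_j$ with $\xi_j$, by hypothesis, and $\Lambda_j$ with $Z_j^2/s_j^2$, by \eqref{casimir}. Hence $\ell$ is a linear functional of the symbol. The letters are symmetric, and $\Lambda_j\le\Gamma^2+o(1)$ on $\PP_{\Gamma m+O(1)}$. Therefore
\[
\ell(|g|^2)\ge0,\qquad\ell(\kappa_j^2|g|^2)\le\Gamma^2\ell(|g|^2)
\]
for every polynomial $g(\kappa)$. On the Hilbert space defined by the form $\ell(\bar gg')$, the multiplications by $\kappa_1,\kappa_2$ are commuting self-adjoint operators of norm at most $\Gamma$. By the spectral theorem, $\ell$ is integration against a probability measure $\nu$ on $[-\Gamma,\Gamma]^2$.

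The symbol of $h^{-1}[T_0,\theta_j]$ is $\ii s_j\partial_{\kappa_j}\psi$. Indeed, this rule holds for each letter by \eqref{comm}, and both sides obey the Leibniz rule. It follows that
\[
\sum_j\ii b_j\langle\phi_m,\delta(\theta_j)\phi_m\rangle\longrightarrow-\int\partial_v\psi\,d\nu\le-\min_{[-\Gamma,\Gamma]^2}\partial_v\psi<0 .
\]
The last bound does not depend on the subsequence. \done

\subsection{Proof of Proposition 2}

There is $\epsilon>0$ such that $\re\langle X_m\phi,Y_m\phi\rangle\le-\epsilon$ whenever $m\ge1/\epsilon$, $\|\phi\|=1$, and $\|X_m\phi\|^2\ge1-\epsilon$. Otherwise, letting $\epsilon\to0$ would produce a sequence that violates the hypothesis. For these $m$ and for $0\le\tau\le1$,
\[
\|X_m+\tau Y_m\|^2\le\max\{1-2\epsilon\tau+C\tau^2,\ 1-\epsilon+C\tau\}.
\]
The claim follows for small $\tau$. \done

\subsection{Proof of Theorem 1}

If a plant depends only on $\theta_1,\theta_2$, fixing the degrees in the other parameters splits its Galerkin model into two-parameter models of orders at most $m$. It thus suffices to take $n_\theta=2$. A constant unitary transformation takes $M_f$ to $\operatorname{diag}(f,\bar f)$, where $\bar f$ has the conjugate coefficients. Since the basis is real, $\rho(G_m(M_f))=\rho(G_m(f))$.

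Fix $\Gamma$ and take $W$ from Proposition 1. Suppose that unit vectors $\phi_m\in\PP_{\Gamma m}$ satisfy $\|f\phi_m\|\to1$. Since $|f|$ has its only maximum at $\xi$, it follows that $\|(\theta_j-\xi_j)\phi_m\|\to0$. Expand $\delta(f)$ by the Leibniz rule. The monomials on either side of $\delta(\theta_j)$ may be replaced by their values at $\xi$, which gives
\[
\langle f\phi_m,\delta(f)\phi_m\rangle=\sum_j\ii b_j\langle\phi_m,\delta(\theta_j)\phi_m\rangle+o(1).
\]
Propositions 1(c) and 2 then yield
\begin{equation}\label{contract}
\|(f+\tau\delta(f))\Pi_{\Gamma m}\|\le1-c\tau,\qquad m\ge m_0,\quad0\le\tau\le\tau_1 .
\end{equation}
In what follows, $e^{\tau W}$ is the exponential of the restriction of $W$ to $\PP_m$.

\emph{Part (i).} Take $\Gamma=1$. For any polynomial $g$, the $j$-fold commutator of $W$ with $G_m(g)$ is $\Pi_m\delta^j(g)\Pi_m$. Its norm is at most $C^{j+1}j!$. For $j\le m$, this is Proposition 1(b). For $j>m$, it follows from Proposition 1(a) and $m^j\le j^j\le e^jj!$. Hence, uniformly in $m\ge1$ for small $\tau$,
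\begin{equation}\label{taylor}
e^{\tau W}G_m(g)e^{-\tau W}=G_m(g)+\tau\Pi_m\delta(g)\Pi_m+O(\tau^2).
\end{equation}
Together with \eqref{contract}, and after decreasing $c$ and $\tau_1$, this gives
\begin{equation}\label{gap}
\|e^{\tau W}G_m(f)e^{-\tau W}\|\le1-2c\tau,\qquad m\ge m_0,\quad 0\le\tau\le\tau_1 .
\end{equation}
For each of the finitely many $m<m_0$, $\|G_m(f)\|<1$ because $|f|<1$ almost everywhere. This proves (i).

\emph{Part (ii), low orders.} Deform each interval of integration to the curve $z_j=\theta_j+\ii\epsilon b_j(1-\theta_j^2)$. At $\theta=\xi$ and $\epsilon=0$, the derivative of $|f(z)|^2$ with respect to $\epsilon$ is $-2|v|^2<0$. By compactness, a small fixed $\epsilon>0$ gives $|f|\le r<1$ on the whole deformed surface.

The weight $(1-z_j^2)^\omega$ is analytic between the interval and the curve, and its endpoint singularities are integrable. Cauchy's theorem therefore moves the integral $\langle\phi',f^n\phi\rangle$ to the deformed surface, with $\overline{\phi'}$ continued as the polynomial with conjugate coefficients. By \eqref{rec}, unit vectors of $\PP_m$ are bounded there by $C^{m+1}$. Thus $\|G_m(f^n)\|\le C^{m+1}r^n$. Consequently, there is $\sigma>0$ such that
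\begin{equation}\label{low}
\|G_m(f^n)\|\le Cr^{n/2},\qquad m\le\sigma n .
\end{equation}

\emph{Part (ii), high orders.} Let $q=\deg f$, and now apply Proposition 1 with $\Gamma=\lceil2+q/\sigma\rceil$. Let $m>\sigma n$, with $n$ so large that $\sigma n\ge\max\{m_0,p\}$. Set $j_0=\lfloor m/p\rfloor$ and
\[
H(\tau)=\sum_{j=0}^{j_0}\frac{\tau^j}{j!}\Pi_{\Gamma m}\delta^j(f)\Pi_{\Gamma m},\qquad
\Delta(\tau)=e^{\tau W}G_m(f^n)e^{-\tau W}-\Pi_mH(\tau)^n\Pi_m .
\]
By Proposition 1(b), $\|H(\tau)\|\le2$ on a complex disc $|\tau|\le\tau_0$ that is independent of $m$. By \eqref{contract}, $\|H(\tau)\|\le1-c\tau$ for small real $\tau>0$, with a smaller $c$.

The coefficient of $\tau^j$ in the first term of $\Delta$ is
\[
\sum_{j_1+\dots+j_n=j}\Pi_m\frac{\delta^{j_1}(f)}{j_1!}\cdots\frac{\delta^{j_n}(f)}{j_n!}\Pi_m .
\]
For $j\le j_0$, all intermediate degrees are at most $m+qn+pj\le\Gamma m$, so inserting $\Pi_{\Gamma m}$ between the factors changes nothing. Hence $\Delta$ vanishes at zero to order at least $j_0+1>m/p$.

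On $|\tau|=\tau_0$, Proposition 1(a) and $n<m/\sigma$ give $\|\Delta\|\le e^{Cm}$. By the Schwarz lemma,
\[
\|\Delta(\tau)\|\le e^{Cm}(\tau/\tau_0)^{m/p}\le2^{-m}
\]
for a small fixed $\tau>0$. Therefore $\rho(G_m(f^n))\le(1-c\tau)^n+2^{-\sigma n}$. With \eqref{low}, this proves (ii) for large $n$. The remaining $n$ are covered by $\|G_m(f^n)\|\le1$ and a larger $C$.

\emph{Part (iii).} The polynomial $\bar f$ also has a generic peak, so assume that $\im f(\xi)>0$. Take $W$ as in part (i). The numerical range of $G_m(\bar f)$ lies in the convex hull of $\bar f([-1,1]^2)$. This hull meets the unit circle only at $\overline{f(\xi)}$, so it has some distance $3\epsilon>0$ from $\{|z|\ge1,\ \im z\ge0\}$.

Fix $\tau>0$ so small that \eqref{gap} holds, that \eqref{taylor} holds for all monomials of degree at most $q$, that $c\tau\le\epsilon$, and that conjugation by $e^{\tau W}$ changes $G_m(\bar f)$ by at most $\epsilon$. Conjugate both blocks of $\operatorname{diag}(G_m(f),G_m(\bar f))$ by $e^{\tau W}$. For $m\ge m_0$, the resolvent of the result has norm at most $1/(c\tau)$ on $\{|z|\ge1-c\tau,\ \im z\ge0\}$.

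By \eqref{taylor}, a small change in the coefficients of $M_f$ changes the conjugated model by less than $c\tau$, uniformly in $m$. The perturbed model thus has no eigenvalue in this set. Since $G_m(M)$ is real, $\rho(G_m(M))\le1-c\tau$. The orders $m<m_0$ follow by continuity. \done

\subsection{Proof of Theorem 2}

As in Appendix C, take $n_\theta=2$. Let $\Xi\subset(-1,1)^2$ be the set on which $\xi_1\xi_2(\xi_1^2-\xi_2^2)\ne0$. It has probability one. Every open cover of $\Xi$ has a countable subcover, and hence a finite subfamily whose union has probability at least $1-\varepsilon$.

\emph{Part (i).} For $\xi\in\Xi$, let $\lambda_\xi$ be the rate given by Theorem 1(ii) for $f_\xi$. Choose $\lambda_\xi<\lambda'_\xi<\lambda''_\xi<1$. The open sets $\{|f_\xi|>\lambda''_\xi\}$ cover $\Xi$. Select a finite subfamily as above, and let $M$ be block diagonal with the corresponding blocks $(\lambda'_\xi)^{-n}M_{f_\xi^n}$.

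The Galerkin models of each block have spectral radius at most $C_\xi(\lambda_\xi/\lambda'_\xi)^n$. On its open set, the block has spectral radius at least $(\lambda''_\xi/\lambda'_\xi)^n$. A large $n$ proves (i).

\emph{Part (ii).} Fix $\xi\in\Xi$. Recall that $J_j=G_m(\theta_j)$, and set
\[
F_m=\eta(J_1-\xi_1)\,\eta(J_2-\xi_2).
\]
It is first shown that
\begin{equation}\label{affgap}
\sup_{m\ge0}\rho(F_m)<1 .
\end{equation}
Each $J_j$ is symmetric with spectrum in $[-1,1]$, so both factors of $F_m$ have norm at most one. Suppose that unit vectors $\phi_m\in\PP_m$ satisfy $\|F_m\phi_m\|\to1$ along a sequence $m\to\infty$. The spectral theorem gives $(J_2-\xi_2)\phi_m\to0$. Then $\eta(J_2-\xi_2)\phi_m-\phi_m\to0$, and hence also $(J_1-\xi_1)\phi_m\to0$.

By \eqref{rec}, \eqref{comm}, and \eqref{Zentry},
\[
[\Pi_mZ_j\Pi_m,J_j]=\ii h\,G_m(1-\theta_j^2)-2\ii E_j .
\]
Here $E_j$ multiplies $\varphi_k$ by $h(k_j+1+\omega)a_{k_j+1}^2$ if $|k|=m$, and by zero otherwise. The quadratic form of the left side at $\phi_m$ tends to zero, because $(J_j-\xi_j)\phi_m\to0$. On the polynomials spanned by $\{\varphi_k:|k|=m\}$, $E_1+E_2\ge h(m+2+2\omega)\underline a^2\ge\underline a^2$. Thus $(\Pi_m-\Pi_{m-1})\phi_m\to0$. Since $\theta_j=J_j$ on $\PP_{m-1}$, it follows that $(\theta_j-\xi_j)\phi_m\to0$.

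Take $W$ from Proposition 1 with $\Gamma=1$ and $b=(1/2,1/2)$. Then $[W,J_j]=\Pi_m\delta(\theta_j)\Pi_m$, and the Leibniz rule gives
\[
\langle F_m\phi_m,[W,F_m]\phi_m\rangle=\sum_j\ii b_j\langle\phi_m,\delta(\theta_j)\phi_m\rangle+o(1).
\]
By Propositions 1(c) and 2, $\|F_m+\tau[W,F_m]\|\le1-c\tau$ for large $m$ and small $\tau$. Applying \eqref{taylor} to $J_1$ and $J_2$ gives $e^{\tau W}F_me^{-\tau W}=F_m+\tau[W,F_m]+O(\tau^2)$, uniformly in $m$. Hence $\limsup_m\rho(F_m)<1$.

It remains to exclude $\|F_m\|=1$ at a fixed order. Equality would give a unit vector $\phi$ with $J_j\phi=\xi_j\phi$ for $j=1,2$. This vector is orthogonal to $(\theta_1-\xi_1)\PP_m+(\theta_2-\xi_2)\PP_m$, so
\[
\langle\phi,g\rangle=g(\xi)\langle\phi,1\rangle\qquad\text{for all }g\in\PP_{m+1}.
\]
Taking $g=\phi$ shows that $\langle\phi,1\rangle\neq0$. Therefore $\varphi_{(0,m+1)}$ and $\varphi_{(1,m)}$ both vanish at $\xi$. Since $\xi_1\ne0$, two consecutive univariate orthogonal polynomials vanish at $\xi_2$, which \eqref{rec} rules out. This proves \eqref{affgap}.

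Now write $\eta(y)=(1+e^{\ii\pi/6}y/2)(1-e^{-\ii\pi/6}y/2)$. This factors $f_\xi=l_1l_2l_3l_4$ into affine functions, where $l_1,l_2$ depend on $\theta_1$ and $l_3,l_4$ on $\theta_2$. Define
\[
U=\begin{pmatrix}0&l_1&0&0\\0&0&l_2&0\\0&0&0&l_3\\l_4&0&0&0\end{pmatrix},\qquad
M_\xi=\begin{pmatrix}\re U&-\im U\\ \im U&\re U\end{pmatrix}.
\]
Since $U^4=f_\xi I$, it holds that $\rho(M_\xi)^4=|f_\xi|$. The matrix $G_m(U)^4$ is block diagonal, and its blocks are the cyclic rearrangements of the four factors of $F_m$. Hence $\rho(G_m(M_\xi))^4=\rho(F_m)$.

Choose $\lambda'_\xi$ strictly between $\sup_m\rho(F_m)$ and $1$. The eight-state affine plant $(\lambda'_\xi)^{-1/4}M_\xi$ has Galerkin spectral radii bounded by a constant less than one. It is unstable on the neighborhood $\{|f_\xi|>\lambda'_\xi\}$ of $\xi$. A finite direct sum of these plants proves (ii). \done

\subsection{Proof of Theorem 3}

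Write $M=A+BK$. For a fixed initial state, plan, and noise sequence, the true state at step $i$ is a polynomial in $\theta$ of degree at most $qi$. The taper is the identity up to degree $(m+1)/2$. Hence \eqref{pred} is exact for $i\le N_c$ whenever $2qN_c\le m+1$.

\emph{Part (i).} Suppose that $(K,m,N_c)$ is certified. Equation \eqref{lyap} gives $I\preceq P\preceq\gamma I$ and $\mathbf M^\top P\mathbf M\preceq(1-1/\gamma)P$. By exactness and \eqref{chris},
\[
|M(\theta)^{N_c}x|^2\le\chi_{qN_c}\,\gamma(1-1/\gamma)^{N_c}|x|^2 .
\]
Thus $\rho(M(\theta))<1$ for every $\theta\in\Theta$.

Conversely, let $\rho(M(\theta))<1$ on $\Theta$. By compactness, $\max_\Theta\|M(\theta)^{t_0}\|\le1/4$ for some $t_0$. Multiplication by $M$ is a sum of $2q+1$ operators, each of which shifts the total degree by a fixed integer in $[-q,q]$ and has norm at most $\max_\Theta\|M\|$. The taper has slope at most $2/(m+1)$, so $\|[D_m,M]\|\le C/(m+1)$. Consequently,
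\[
\|(D_mM)^{t_0}-D_m^{t_0}M^{t_0}\|\le C/(m+1),
\]
and $\|\mathbf M^{t_0}\|\le1/2$ for all large $m$. Since also $\|\mathbf M\|\le\max_\Theta\|M\|$, the series solution of \eqref{lyap} converges, with $\gamma$ bounded independently of $m$. Because $\chi_{qN_c}$ grows polynomially, one $N_c$ satisfies \eqref{cert} for all large $m$.

\emph{Part (ii).} In this part $m$ is fixed, and $C_1,C_2$ may depend on all the design data but not on $x$ or $\theta$. Choose $\gamma'>\gamma$ such that
\[
\lambda_0:=\chi_{qN_c}\gamma'(1-1/\gamma')^{N_c}<1 .
\]
For the selected plan, put $y_i=\E\|\Phi_i\|^2$. For any plan, the penalty at step $i$ is at most $C_1(1+\sqrt{y_i})$, with $y_i$ computed for that plan.

Fix $i<N$, and replace $(g_j,L_j)$ by $(0,K)$ for $j\ge i$. The costs before step $i$ are unchanged. By \eqref{lyap}, the new quadratic cost from step $i$ on is at most $\gamma y_i+N\gamma\operatorname{tr}\Sigma$. Since $Q\succeq I$, the same quantity bounds each later second moment. The new penalties therefore sum to at most $NC_1\big(1+\sqrt{\gamma y_i+N\gamma\operatorname{tr}\Sigma}\,\big)$. Near-optimality of the selected plan and Young's inequality give
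\[
V_i\le\gamma'y_i+C_2,\qquad 0\le i<N .
\]
It follows that $V_{i+1}\le V_i-y_i\le(1-1/\gamma')V_i+C_2/\gamma'$. Since $y_0=|x|^2$,
\[
y_i\le V_i\le\gamma'(1-1/\gamma')^i|x|^2+C_2,\qquad0\le i\le N .
\]

The plan depends only on $x$. Exactness and \eqref{chris} therefore give $\E[|x_i|^2\mid\theta,x_0=x]\le\chi_{qN_c}y_i$ for every $\theta\in\Theta$ and $i\le N_c$. In particular,
\[
\E\big[|x_{N_c}|^2\,\big|\,\theta,x_0=x\big]\le\lambda_0|x|^2+\chi_{qN_c}C_2 .
\]
For fixed $\theta$, the states at multiples of $N_c$ form a Markov chain, and this inequality is a geometric drift condition for it. Iterating it, and using the bound for $i<N_c$ between re-solves, proves (ii) with $\lambda=\lambda_0^{1/N_c}$. \done

\end{document}
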